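# Precise Interval Invariants for Recursive Procedures: Integers Versus Rationals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact, fully context-sensitive interval analysis of affine programs with recursive procedures and global variables. For programs without guards whose assignments have the form $\mathbf x_i := a\,\mathbf x_j+b$ or $\mathbf x_i:=\,?$, we give an algorithm that computes the best interval invariants, provided that all multipliers $a$ are integers. For rational multipliers no such algorithm exists. Already for a single variable, no guards, and multiplication only by $2,\frac12,5,\frac15$, it is undecidable whether the variable is bounded from below, and its best lower bound can be a non-computable real number. With guards, deciding whether the analysis considers the end of the program reachable is $\Pi^1_1$-complete. Membership holds for all rational template constraint matrix domains, and hardness for intervals and one variable.

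## 1 Introduction

Abstract interpretation describes the invariants of a program by constraints over a complete lattice. For numerical lattices, the least solution is usually over-approximated by widening. Gawlitza and Seidl showed that this loss can be avoided. They first computed least solutions of interval equations over the integers [4]. They then admitted fractional multipliers and computed the abstract semantics of affine programs over the template constraint matrix domains of [15], which always turns out to be rational [5]. Their method has since been extended to succinctly represented control flow [3]. None of these algorithms treats procedures context-sensitively.

We ask whether least solutions remain computable for *recursive procedures*. The standard semantics is the functional one of Cousot and Cousot [2] and of Sharir and Pnueli [19], which assigns to every procedure a monotone function on abstract values. For programs without guards, precise interprocedural analyses are known for linear constant propagation [14] and for affine equalities [12]. For inequalities, interprocedural analyses resort to widening [17, 18].

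Some negative answers are easy or known. With guards and two variables, tail calls on singleton intervals execute a counter machine. With guards and one variable, undecidability follows from a theorem of Schmitz and Zetzsche [16]. Without guards, but with many variables and arbitrary affine assignments, best bounds are uncomputable because such programs simulate probabilistic automata [1].

These arguments leave open the basic case, namely the programs of [14]. They have no guards, and every assignment reads at most one variable. We call them *simple*. Interval analysis loses no precision on simple programs, and without procedures it amounts to linear programming [5, Theorem 1]. With procedures, Post's correspondence problem shows that one cannot decide whether a given value is attained, but this says nothing about bounds. To our knowledge, the computability of bounds has been open. We prove the following.

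- For simple programs with **integer multipliers**, the best interval invariants are computable (theorem 4). The bounds can be of Ackermannian size.
- For simple programs with **rational multipliers** and **one variable**, boundedness is undecidable, and a finite best bound can be non-computable (theorem 5).
- With **guards**, abstract reachability is $\Pi^1_1$-complete (theorem 6), although concrete reachability is recursively enumerable.

Thus the step from integers to rationals, which [5] accomplishes without procedures, is impossible with procedures.

The second result is the main one. A program with one variable and no guards can neither test nor copy its state. We replace tests by optimality. The executions of our procedures are lines above the hyperbola $-1/x$. An execution stays close to the hyperbola only if it guesses a run of a counter machine correctly, and the returns from the recursion magnify every wrong guess. Strictly convex curves were used before, with guards and several variables, in Monniaux's undecidability proofs for polyhedral invariants [10, 11]. Our pumping arguments for the integer case are in the spirit of those of Leroux, Sutre and Totzke for pushdown systems with one counter [7, 8].

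Section 2 introduces systems of affine rules. Sections 3 and 4 treat integer and rational multipliers. Section 5 transfers the results to programs, section 6 adds guards, and section 7 concludes.

## 2 Systems of Affine Rules

A *letter* is a map $\langle ax+b\rangle$ with $a,b\in\mathbb Q$ and *multiplier* $a>0$. A *system of affine rules* is a context-free grammar whose terminal symbols are letters. For a sequence $U$ of letters and nonterminals, $L(U)$ denotes the set of words derivable from $U$.

A word acts on $\mathbb R$ by applying its letters from left to right, so $(uv)(x)=v(u(x))$. Every word $w$ is thus an affine map with a positive slope $\mathrm{slope}(w)$. We are interested in the bounds

$$\mathrm{sup}_U(x)=\sup\{w(x)\mid w\in L(U)\},\qquad \mathrm{inf}_U(x)=\inf\{w(x)\mid w\in L(U)\}.$$

Negating $x$ and all constants $b$ exchanges the two up to sign, so we may use whichever is more convenient. Since words are increasing and continuous,

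$$\mathrm{inf}_{UV}(x)=\mathrm{inf}_V(\mathrm{inf}_U(x))\quad\text{whenever }\mathrm{inf}_U(x)\text{ is finite.}\tag{1}$$

*Example 1.* Similarly to [7, 8], consider the rules

$$A_0\to\langle x+1\rangle\mid\langle 2x+2\rangle,\qquad A_{k+1}\to\langle x+1\rangle\mid\langle x-1\rangle\,A_{k+1}\,A_k .$$

Let $f_k$ be the restriction of $\mathrm{sup}_{A_k}$ to the integers. Then $f_{k+1}(x)=\sup_n f_k^n(x-n+1)$. By induction, $f_k(x)=x+1$ for $x\le-1$, and $f_{k+1}(x)=f_k^{x+1}(0)$ for $x\ge -1$. Hence $f_k(k)$ is finite and grows like Ackermann's function. □

*Example 2.* Consider the rules

$$H\to\langle x-2\rangle,\qquad H\to\langle cx\rangle\,H\,\langle cx\rangle\quad\text{for }c\in\{2,\tfrac12,5,\tfrac15\}.$$

The words of $L(H)$ compute the maps $t^2x-2t$ with $t=2^i5^j$ and $i,j\in\mathbb Z$. These $t$ are dense in $(0,\infty)$, and $t^2x-2t=-1/x+(tx-1)^2/x$. Hence $\mathrm{inf}_H(x)=-1/x$ for all $x>0$. □

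## 3 Systems with Integer Multipliers

In this section all multipliers are positive integers. We want to compute $\mathrm{sup}_S(x_0)$ for a nonterminal $S$ and a rational $x_0$.

After multiplying $x_0$ and all constants by a common denominator, we may assume that they are integers. We may also assume that $L(S)\ne\emptyset$ and that every nonterminal occurs in a derivation of a word of $L(S)$. Using the letter $\langle x\rangle$ for padding, we bring all rules into the form $X\to YZ$ or $X\to\sigma$ with a letter $\sigma$. Every word $w$ satisfies

$$w(z')-w(z)\ge z'-z\qquad\text{for }z\le z'.\tag{2}$$

We show that both possible outcomes have finite, checkable proofs.

### 3.1 Unbounded Systems

A *pump* consists of a nonterminal $X$ and words $u_0,u,w,v,v_0$ with $S\Rightarrow^*u_0Xv_0$, $X\Rightarrow^*uXv$ and $w\in L(X)$. Its *input* is $y=u_0(x_0)$. The pump is *useful* iff $v(w(u(y)))>w(y)$. It is a *witness* iff one of the following holds:

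- **(W1)** $u(y)>y$ and $\mathrm{slope}(w)>|v(0)|$.
- **(W2)** It is useful, and either $u(y)=y$ or $\mathrm{slope}(u)=\mathrm{slope}(v)=1$.

**Lemma 1.** *If there is a witness, then $\mathrm{sup}_S(x_0)=\infty$.*

*Proof.* It suffices to show that $V_n=v^n(w(u^n(y)))$ tends to $\infty$.

Assume (W1). By (2), $u^n(y)\ge y+n$, so $w(u^n(y))\ge w(y)+(|v(0)|+1)n$. Also $v(z)\ge z-|v(0)|$ for $z\ge0$. Hence $V_n\ge w(y)+n$ for all $n\ge -w(y)$.

Assume (W2). If $u(y)=y$, then $v(z)\ge z+1$ for all $z\ge w(y)$ by (2), so $V_n\ge w(y)+n$. If both slopes are $1$, then $V_n$ is an arithmetic progression with $V_1>V_0$. □

**Lemma 2.** *If there is no witness, then $\mathrm{sup}_S(x_0)<\infty$.*

*Proof.* The *result* of a derivation tree for $S$ is the value of its word at $x_0$. The *input* of a node is the value at $x_0$ of the word to its left. Call a tree *reduced* iff no smaller tree has a result at least as large. It suffices to show that there are only finitely many reduced trees.

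In a reduced tree, two nodes on one branch with the same label $X$ define a pump. This pump is useful, since otherwise we could cut it out. As (W2) fails, $u(y)\neq y$ and $\mathrm{slope}(u)\,\mathrm{slope}(v)>1$. The slopes in $L(X)$ are therefore unbounded. If $u(y)>y$, another choice of $w$ would give (W1). We obtain:

(a) Along a branch, the inputs of nodes with the same label strictly decrease. Moreover, the word of the upper node has the larger slope.

Let $N$ be the number of nonterminals. The *height* of a node is the largest number of nonterminal nodes on a branch starting at it. A node is *tall* iff its height exceeds $N$. Choose $C\ge1$ such that $|w(0)|\le C$ for all words that have a derivation tree of height at most $N+1$. We claim:

(b) Every tall node of a reduced tree has input greater than $-(N+2)C$.

Starting from a tall node, move to the leftmost tall child as long as there is one. This ends at a node of height $N+1$, whose subtree contains two equally labeled nodes on a branch. Continue the path to the upper one, and let $y$ be its input. The two nodes compute maps $a'x+b'$ and $ax+b$ with $a'>a$ and $|b|,|b'|\le C$. Usefulness gives $(a'-a)y>-2C$, and thus $y>-2C$.

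Cut the path at its first node with input greater than $-2C$. All left siblings of nodes that the path moves to have height at most $N$. Each step starts from a negative input, so by (2) it raises the input by at most $C$. Now traverse the path by alternately jumping to the last node with the current label and taking one step. By (a), jumps do not raise the input, and there are fewer than $N$ steps. This proves (b).

Assume that there are infinitely many reduced trees. By König's lemma, there is an infinite leftmost derivation all of whose prefixes extend to reduced trees. It builds an infinite branch. The input of a node is already determined when the node is expanded. By (b), the inputs on the branch are bounded from below. Some label occurs infinitely often on the branch, which contradicts (a). □

### 3.2 Bounded Systems

A *certificate* assigns to every nonterminal $X$ a bound $m_X\in\mathbb Z\cup\{\infty\}$ and a function $g_X$ that is the maximum of a finite, non-empty subset of $L(X)$. We require $x_0\le m_S$ and, for all integers $y\le m_X$:

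- $\sigma(y)\le g_X(y)$ for every rule $X\to\sigma$;
- $y\le m_Y$, $\;g_Y(y)\le m_Z\;$ and $\;g_Z(g_Y(y))\le g_X(y)$ for every rule $X\to YZ$.

These conditions are sentences of Presburger arithmetic and hence decidable. By induction on derivations, they imply $w(y)\le g_X(y)$ for all $w\in L(X)$ and all integers $y\le m_X$. A certificate therefore proves that $\mathrm{sup}_S(x_0)=g_S(x_0)$.

**Lemma 3.** *If $\mathrm{sup}_S(x_0)<\infty$, then there is a certificate.*

*Proof.* Consider paths of pairs that start at $(S,x_0)$, where a rule $X\to YZ$ leads from $(X,y)$ to $(Y,y)$ and to $(Z,\mathrm{sup}_Y(y))$. By induction, every reachable pair $(X,y)$ satisfies $S\Rightarrow^*u_0Xv_0$ for some words with $u_0(x_0)=y$. Indeed, this property makes $\mathrm{sup}_X(y)$ and $\mathrm{sup}_Y(y)$ finite, and a finite supremum of integers is attained. Let $m_X$ be the supremum of all $y$ such that $(X,y)$ is reachable.

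We first show that on $(-\infty,m_X]$ only finitely many slopes of $L(X)$ matter. If $m_X<\infty$, some word attains $\mathrm{sup}_X(m_X)$. On $(-\infty,m_X]$ it dominates all words of larger slope.

Let $m_X=\infty$. Suppose that a path to $X$ visits $(Y,y)$ and later $(Y,y')$ with $y'\le y$. Deleting the steps in between does not decrease the final value. There are only finitely many paths without a repeated nonterminal. So some path to $X$ has such a repetition with $y'>y$. This yields $S\Rightarrow^*u_0Yv_0$ and $Y\Rightarrow^*uYv$ with $u_0(x_0)=y$ and $u(y)>y$. By lemma 1, (W1) fails, so the slopes in $L(Y)$ are at most $|v(0)|$. Every word of $L(X)$ is a factor of a word of $L(Y)$. Hence the slopes in $L(X)$ are bounded as well.

For each of the finitely many relevant slopes, choose a word of $L(X)$ with this slope and the largest constant term. It exists because $\mathrm{sup}_X$ is finite at some integer. Let $g_X$ be the maximum of the chosen words. Then $g_X=\mathrm{sup}_X$ on $(-\infty,m_X]$.

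For every integer $y\le m_X$ there is a reachable pair $(X,y')$ with $y\le y'$. For a rule $X\to YZ$, this gives $y\le m_Y$ and $g_Y(y)\le\mathrm{sup}_Y(y')\le m_Z$. The remaining conditions hold because $\sigma(y)$ and $g_Z(g_Y(y))$ are values of words of $L(X)$ at $y$. □

We now enumerate witnesses and certificates in parallel. By lemmas 1 to 3, exactly one of the two searches succeeds. This proves:

**Theorem 1.** *For systems of affine rules with integer multipliers and rational $x_0$, the bounds $\mathrm{sup}_S(x_0)$ and $\mathrm{inf}_S(x_0)$ are rational or infinite and can be computed exactly.* □

By example 1, no algorithm that writes these bounds in binary runs in primitive recursive time.

## 4 Systems with Rational Multipliers

All systems in this section contain the rules for $H$ from example 2. A *skeleton* of $U$ is a sequence of letters and symbols $H$ that can be derived from $U$ without using the rules for $H$. We evaluate a skeleton by reading $H$ as the map $x\mapsto-1/x$, defined for $x>0$ only.

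A skeleton $w$ is *proper* iff for all $x>0$ the value $w(x)$ is defined and $w(x)\ge-1/x$. If all skeletons of $U$ are proper and $x>0$, then by (1) and example 2, $\mathrm{inf}_U(x)$ is the infimum of their values at $x$.

### 4.1 Computing Along the Hyperbola

We measure the distance of a proper skeleton $w$ from the hyperbola in two ways. For $s,r>0$, its *excess* and its *gap* are

$$\mathrm{ex}_w(s)=\begin{cases}-1/w(s)-s&\text{if }w(s)<0\\ \infty&\text{otherwise,}\end{cases}\qquad\quad \mathrm{gap}_w(r)=w(1/r)+r .$$

Both are non-negative. For rational $\beta>0$, let

$$K_\beta=\langle\beta^2x+\beta\rangle\,H\,\langle x+1/\beta\rangle .$$

This skeleton computes $x/(1+\beta x)$ for $x>-1/\beta$. We use three ways of wrapping a sequence $U$:

$$\mathrm{scale}_c(U)=\langle cx\rangle\,U\,\langle cx\rangle,\qquad \mathrm{shift}_\beta(U)=\langle x+\beta\rangle\,U\,K_\beta,\qquad \mathrm{coshift}_\beta(U)=K_\beta\,U\,\langle x+\beta\rangle .$$

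**Lemma 4.** *If $w$ is proper, then so are its three wrappings, and*

$$\begin{aligned}\mathrm{ex}_{\mathrm{scale}_c(w)}(s)&=\mathrm{ex}_w(cs)/c,&\qquad \mathrm{ex}_{\mathrm{shift}_\beta(w)}(s)&=\mathrm{ex}_w(s+\beta),\\ \mathrm{gap}_{\mathrm{scale}_c(w)}(r)&=c\cdot\mathrm{gap}_w(r/c),&\qquad \mathrm{gap}_{\mathrm{coshift}_\beta(w)}(r)&=\mathrm{gap}_w(r+\beta).\end{aligned}$$

*Proof.* The claims for $\mathrm{scale}_c(w)$, which computes $c\,w(cx)$, are immediate. For shift, let $z=w(s+\beta)$. Then $z>-1/\beta$, so $K_\beta(z)$ is defined and has the sign of $z$. For $z<0$ we have $-1/K_\beta(z)=-1/z-\beta$. For coshift, note that $K_\beta(1/r)=1/(r+\beta)$. Properness follows because the excess or gap is non-negative. □

We store data in the positions of three decimal digits. Let

$$B=10^7,\qquad \delta(p)=\sum_{i=1}^3 10^{-i}B^{-p_i}\quad\text{for }p\in\mathbb Z^3 .$$

We write $\mathrm{any}(U)$ for a fresh nonterminal $Z$ with the rules $Z\to U\mid\mathrm{scale}_B(Z)\mid\mathrm{scale}_{1/B}(Z)$. We write $\mathrm{up}(U)$ for one with the first two rules only. With $d_i=10^{-i}B^{-8}$, we define

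$$\mathit{Test}=\mathrm{any}(\mathrm{coshift}_{d_3}(\mathrm{up}(\mathrm{coshift}_{d_2}(\mathrm{up}(\mathrm{coshift}_{d_1}(\mathrm{up}(\langle4x-4\rangle))))))).$$

The letter $\langle4x-4\rangle$ has the gap $(r-2)^2/r$. By lemma 4, every skeleton of $\mathit{Test}$ is proper, and its gap at $r$ is

$$\frac{(Er+\delta(l)-2)^2}{E\,(Er+\delta(l))}\qquad\text{for some }E\in B^{\mathbb Z}\text{ and }8\le l_1\le l_2\le l_3.\tag{3}$$

Here $l_1-8$, $l_2-l_1$ and $l_3-l_2$ are the numbers of scalings in the three occurrences of up, from the inside out. Every such pair $(E,l)$ occurs.

Replacing the new $H$ in $\mathrm{shift}_1(U)$ by $\mathit{Test}$ gives

$$\mathrm{check}(U)=\langle x+1\rangle\,U\,\langle x+1\rangle\,\mathit{Test}\,\langle x+1\rangle .$$

It passes its argument on to $U$, and charges a penalty that depends on the value $U$ returns.

**Lemma 5.** *Let $w'$ be a skeleton of $\mathrm{check}(U)$ built from a proper skeleton $w$ of $U$ and parameters $(E,l)$. Then $w'$ is proper. For $s>0$, let $y=s+\mathrm{ex}_w(s+1)$. If $y<\infty$, let*

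$$R=E\,(1+1/y)+\delta(l),\qquad \eta=\frac{y\,(R-2)^2}{E\,R}.$$

*Then $\eta\ge(1-2/R)^2$. If $y<\infty$ and $\eta<1$, then $s+\mathrm{ex}_{w'}(s)=y/(1-\eta)$. Otherwise $\mathrm{ex}_{w'}(s)=\infty$.*

*Proof.* If $y=\infty$, then $\mathit{Test}$ receives an argument of at least $1$, so $w'(s)\ge0$. Otherwise $w(s+1)=-1/(y+1)$, and $\mathit{Test}$ receives $1/r$ for $r=1+1/y$. By (3),

$$w'(s)=-r+\eta/y+1=-(1-\eta)/y\ge-1/s .$$

Finally, $yR/E\ge y+1\ge1$ gives the lower bound on $\eta$. □

### 4.2 Simulating Counter Machines

A *two-counter machine* has counters over $\mathbb N$ and finitely many transitions $\tau=(q,\mathit{op},q')$. The operation increments a counter, decrements a positive counter, or tests that a counter is zero. A run is *accepting* iff it ends in the state $q_f$, which has no outgoing transitions.

A *code* is a vector $p\in\mathbb Z^3$ with $p_1\le p_2\le p_3\le2p_1-10$. In particular, $p_1\ge10$. It represents the counter values $(p_2-p_1,\,p_3-p_2)$. A transition adds the following vector $e$ to the code.

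| operation | inc$_1$ | inc$_2$ | dec$_1$ | dec$_2$ | zero$_1$, zero$_2$ |
|---|---|---|---|---|---|
| $e$ | $(2,3,3)$ | $(2,2,3)$ | $(3,2,2)$ | $(3,3,2)$ | $(2,2,2)$ |

If $p$ is a code and the entries of $p+e$ are non-decreasing, then $p+e$ is a code.

Let $\lambda=10^{-3}B^{-6}=10^{-45}$. For a transition $\tau$ with vector $e$, let $c_i=10^{-i}(B^{-e_i}-\lambda)>0$ and

$$\mathrm{move}_\tau(U)=\mathrm{any}(\mathrm{shift}_{c_1}(\mathrm{any}(\mathrm{shift}_{c_2}(\mathrm{any}(\mathrm{shift}_{c_3}(\mathrm{any}(U))))))).$$

If the operation is zero$_i$, we omit the any between $\mathrm{shift}_{c_i}$ and $\mathrm{shift}_{c_{i+1}}$. The machine is translated into the rules

$$Q_{q_f}\to H,\qquad Q_q\to\mathrm{shift}_{1/\lambda-2}(\mathrm{scale}_\lambda(\mathrm{move}_\tau(\mathrm{check}(Q_{q'}))))\quad\text{for }\tau=(q,\mathit{op},q').$$

The intended argument of $Q_q$ is $2+\delta(p)$. The second rule multiplies the three digits by $\lambda$. It then guesses their positions, erases them, and writes the digits of $p+e$. The check detects digits that a wrong guess has left behind.

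By lemmas 4 and 5, all skeletons of $Q_q$ are proper. Consider one that starts with the rule for $\tau$, and let $\varepsilon$ be its excess at $2+\delta(p)$. The occurrences of any in $\mathrm{move}_\tau$ choose $D\in B^{\mathbb Z}$ and $k\in\mathbb Z^3$. The choice is arbitrary, except that $k_i=k_{i+1}$ for zero$_i$. The check then receives the argument

$$s=D\,(1+\lambda\delta(p))+\sum_i c_iB^{-k_i}=D\,(1+\lambda\delta(p))+\delta(k+e)-\lambda\delta(k)\;\ge\;D.\tag{4}$$

Let $\varepsilon'$ be the excess of the inner skeleton of $Q_{q'}$ at $s+1$. With $y=s+\varepsilon'$ and $E,l,R,\eta$ as in lemma 5, we have

$$\lambda D\,\varepsilon=\frac{y}{1-\eta}-s\tag{5}$$

if $y<\infty$ and $\eta<1$, and $\varepsilon=\infty$ otherwise.

We call the skeleton *honest for the code $p$* iff $D=E=1$, $k=p$, $l=p+e$, and the inner skeleton is honest for $p+e$. In this case $s+1=2+\delta(p+e)$. The skeleton $H$ of $Q_{q_f}$ is honest for every code and has excess $0$.

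The condition $k=p$ enforces the zero tests, and $l=p+e$ keeps the counters non-negative. So the honest skeletons of $Q_q$ follow exactly the accepting runs from state $q$ with the counters represented by $p$.

**Lemma 6.** *Let $p$ and $p'=p+e$ be codes, and let $D=E=1$, $k=p$, $l=p'$. Then (5) defines $\varepsilon$ as a strictly increasing function of $\varepsilon'\in[0,B^{-4p_1'}]$, and on this interval*

$$10^{-6}B^{-4p_1'}\le\lambda\varepsilon\le2B^{-4p_1'},\qquad \varepsilon\le B^{-4p_1}.$$

*In particular, every skeleton that is honest for $p$ has excess at most $B^{-4p_1}$ at $2+\delta(p)$.*

*Proof.* Write $\delta=\delta(p')$ and $\mu=B^{-2p_1'}$. Then $\mu/100\le\delta^2\le\mu/80$, $\;s=1+\delta$ and $\varepsilon'\le\mu^2$. Hence

$$R-2=\frac1y-1+\delta\in\Big[\frac{\delta^2}{1+\delta}-\varepsilon',\ \delta^2\Big]\subseteq\Big[\frac{\mu}{200},\frac{\mu}{80}\Big].$$

Since $1\le y\le2\le R\le3$, we get $10^{-6}\mu^2\le\eta\le\mu^2/6400$. By (5), $\lambda\varepsilon=\varepsilon'+y\eta/(1-\eta)$, which lies between $10^{-6}\mu^2$ and $2\mu^2$. As $p_1'\ge p_1+2$, we obtain $\varepsilon\le2\cdot10^{-11}B^{-4p_1}$.

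The function is strictly increasing because all symbols that follow the inner skeleton are strictly increasing maps. The last claim follows by induction. □

**Lemma 7.** *Let $p$ be a code and $\theta(p)=B^{-2p_3-16}$. Every skeleton of $Q_q$ whose excess at $2+\delta(p)$ is at most $\theta(p)$ is honest for $p$.*

*Proof.* We use induction on the derivation, and need only consider the rule for a transition. Write $\theta=\theta(p)$. By (4) and (5), $y/(1-\eta)\le s(1+\theta)$. Thus $s\le y\le s(1+\theta)$ and $\eta\le\theta$. Lemma 5 gives $|1-2/R|\le\sqrt\theta$, and hence

$$|E\,(1+1/y)+\delta(l)-2|\le3\sqrt\theta.\tag{6}$$

We use the following fact on digits. A finite sum $\sum_jb_j10^j$ with $b_j\in\{-1,0,1\}$ and leading non-zero coefficient $b_m$ has absolute value in $[\frac89,\frac{10}9]\cdot10^m$.

This fact applies to $s$, to $s-1$ and to $s-1-\delta(l)$. Indeed, the exponents of the terms $B^n$, $10^{-i}B^n$ and $\lambda10^{-i}B^n$ are congruent to $0$, $-i$ and $-3-i$ modulo $7$. By (4), each residue class contains at most one positive and one negative term.

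*Step 1: $E=D=1$.* By (6), $E(1+1/y)$ is within $10^{-50}$ of $2$. So $E\le1$. If $E<1$, then $E/y\in[1.99,2.01]$ and $s\in[0.4,0.6]\cdot E$, which contradicts the fact on digits. Hence $E=1$, and $y,s\in[0.99,1.01]$. If $D\ne1$, then the term $-1$ of $s-1$ is not cancelled, so $|s-1|\ge\frac89$. Hence $D=1$.

*Step 2: linearization.* By (6), $y-1=y\,(\delta(l)+\xi)$ with $|\xi|\le3\sqrt\theta$. Therefore

$$|y-1-\delta(l)|=|(y-1)\delta(l)+y\xi|\le2\delta(l)^2+6\sqrt\theta .$$

Also $y-s\le\sqrt\theta$ and $\delta(l)\le B^{-l_1}$. For $\Sigma=s-1-\delta(l)$ we obtain

$$\Sigma=\lambda\big(\delta(p)-\delta(k)\big)+\big(\delta(k+e)-\delta(l)\big),\qquad|\Sigma|\le2B^{-2l_1}+7B^{-p_3-8}.\tag{7}$$

*Step 3: $l_1\ge p_1$.* Assume $l_1<p_1$. Since $l_1\ge8$, (7) gives $|\Sigma|\le9B^{-l_1-8}$. If $k_1+e_1\ne l_1$, then the term $10^{-1}B^{-l_1}$ is not cancelled. Otherwise $k_1<l_1<p_1$, and the term $\lambda10^{-1}B^{-k_1}$ is not cancelled. In both cases $|\Sigma|\ge\frac89\lambda10^{-1}B^{-l_1}>B^{-l_1-7}$, a contradiction.

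*Step 4: the guesses are correct.* Now $2l_1\ge2p_1\ge p_3+10$, so $|\Sigma|\le9B^{-p_3-8}$. Each term of $\lambda\delta(p)$ exceeds $B^{-p_3-7}$ and must therefore be cancelled. Hence $k=p$. The same applies to each term of $\delta(p+e)$, so $l=p+e$.

Finally, (5) gives $\varepsilon'\le\lambda\varepsilon\le B^{-6}\theta(p)\le\theta(p+e)$. By induction, the inner skeleton is honest for $p+e$. □

### 4.3 The Result

Call a system *decimal* iff its letters are translations $\langle x+b\rangle$ and the maps $\langle2x\rangle,\langle x/2\rangle,\langle5x\rangle,\langle x/5\rangle$.

Our systems can be made decimal. Every $\beta$ used above is a finite sum of powers of $10$, and $K_\beta K_{\beta'}$ agrees with $K_{\beta+\beta'}$ for $x>-1/(\beta+\beta')$. So we need $K_\beta$ only for powers of $10$. All multipliers then have the form $2^i5^j$, and the letters can be split accordingly.

For every code we have $B^{-4p_1}<\theta(p)$. Lemmas 6 and 7 therefore separate the honest skeletons from all others.

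**Theorem 2.** *There is a fixed decimal system with nonterminals $Q$ and $Z$, and there are computable sequences of rationals $s_n,\gamma_n$, with the following property. For $U_n=Q\,\langle x+\gamma_n\rangle\,Z$, the bound $\mathrm{inf}_{U_n}(s_n)$ is either $0$ or $-\infty$, and it is undecidable which is the case.*

*Proof.* By Minsky's theorem [9], there is a two-counter machine for which it is undecidable whether it has an accepting run from state $q_0$ with counters $(n,0)$. Let $Q=Q_{q_0}$ and

$$p=(n+10,\,2n+10,\,2n+10),\qquad s_n=2+\delta(p),\qquad\gamma_n=\frac1{s_n+\theta(p)}.$$

If there is an accepting run, then $\mathrm{inf}_Q(s_n)<-\gamma_n$ by lemma 6. Otherwise $\mathrm{inf}_Q(s_n)\ge-\gamma_n$ by lemma 7. Since the machine accepts some input, $L(Q)\ne\emptyset$. The rules $Z\to\langle x\rangle\mid\langle2x\rangle Z\mid\langle x/2\rangle Z$ turn the two cases into $-\infty$ and $0$. □

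The lower bound in lemma 6 also lets us compare honest skeletons with each other.

**Theorem 3.** *There are a decimal system, a nonterminal $Q$ and a rational $s_0$ such that $\mathrm{inf}_Q(s_0)$ is a finite, non-computable real number.*

*Proof.* Consider the following non-deterministic algorithm. In round $i=0,1,2,\dots$, it chooses between *continue* and *stop*. If it continues, it chooses between *mark $i$* and *skip $i$*. After stopping, it runs the Turing machines with the marked indices on the empty input, and accepts once all of them have halted.

By Minsky's construction, we implement this as a two-counter machine that starts with counters $(0,0)$ and is deterministic apart from these choices. By inserting increments and decrements that cancel each other, we arrange that the first option of each choice begins with a decrement and the second with an increment. Thus $e_1=3$ for the first option and $e_1=2$ for the second.

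Let $Q=Q_{q_0}$ and $s_0=2+\delta(10,10,10)$. The machine has an accepting run. By lemmas 6 and 7, $\mathrm{inf}_Q(s_0)=-1/(s_0+\varepsilon^*)$, where $\varepsilon^*$ is the infimum of the excesses of the honest skeletons. We show that $\varepsilon^*$ is not computable.

Let $\rho$ be a finite run that ends at a choice, with code $p$. An accepting run that extends $\rho$ has the excess $\Psi_\rho(\varepsilon)$, where $\varepsilon$ is the excess of its part after $\rho$. Here $\Psi_\rho$ is a composition of functions from lemma 6. It is strictly increasing on $[0,B^{-4p_1}]$ and can be evaluated exactly at rationals. Moreover, lemma 6 gives

$$\varepsilon\le\varepsilon_1:=2B^{-4p_1-12}/\lambda\ \text{ for the first option},\qquad \varepsilon\ge\varepsilon_2:=B^{-4p_1-9}/\lambda\ \text{ for the second},$$

where $\varepsilon_1<\varepsilon_2\le B^{-4p_1}$. Of two accepting runs, the one that takes the first option where they diverge therefore has the smaller excess.

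The *greedy run* takes the first option whenever an accepting run is still possible afterwards. It always continues, and it marks $i$ iff Turing machine $i$ halts.

Let $\rho$ be a prefix of the greedy run that ends at a choice. Every accepting run that leaves $\rho$ does so by a second option. So $\varepsilon^*$ is already the infimum over the accepting runs that extend $\rho$. Hence $\varepsilon^*\le\Psi_\rho(\varepsilon_1)$ if the greedy run next takes the first option, and $\varepsilon^*\ge\Psi_\rho(\varepsilon_2)$ otherwise. If $\varepsilon^*$ were computable, we could distinguish these cases, follow the greedy run, and decide the halting problem. □

## 5 Analyzing Affine Programs with Procedures

Programs operate on global real variables $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$. As in [5], the statements are assignments $\mathbf x:=A\mathbf x+b$, non-deterministic assignments $\mathbf x_i:=\,?$, and guards $A\mathbf x+b\ge0$. All coefficients are rational. A statement $\sigma$ induces the usual transformation $[\![\sigma]\!]$ of sets of states.

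A *program* is a context-free grammar whose terminal symbols are statements. Its nonterminals are *procedures*, and one of them is $\mathit{Main}$. The collecting semantics of a procedure $X$ is $[\![X]\!]Y=\bigcup_{w\in L(X)}[\![w]\!]Y$ for $Y\subseteq\mathbb R^n$.

For a template constraint matrix $T\in\mathbb Q^{m\times n}$, let $\mathbb D$ be the complete lattice of all sets $\{x\mid Tx\le c\}$ with $c\in(\mathbb R\cup\{\pm\infty\})^m$, together with $\emptyset$, ordered by inclusion. The rows $\pm\mathbf x_i$ give the interval domain. Let $\alpha(Y)$ be the least element of $\mathbb D$ that contains $Y$, and let $[\![\sigma]\!]^\sharp d=\alpha([\![\sigma]\!]d)$. The *abstract semantics* is the least family of monotone functions $[\![X]\!]^\sharp:\mathbb D\to\mathbb D$ with

$$[\![X]\!]^\sharp\,d\ \supseteq\ [\![\sigma_k]\!]^\sharp(\cdots([\![\sigma_1]\!]^\sharp\,d))\qquad\text{for all rules }X\to\sigma_1\cdots\sigma_k\text{ and }d\in\mathbb D.\tag{8}$$

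Here each $\sigma_i$ is a statement or a procedure.

This extends the semantics of [5]. A control flow graph is represented by an empty rule for its start point and a rule $X_v\to X_u\,\sigma$ for each edge $(u,\sigma,v)$. Then $[\![X_v]\!]^\sharp\,\mathbb R^n$ is the abstract value at $v$.

The *best invariant* after $X$, started in $d$, is $\alpha([\![X]\!]d)$. A program is *simple* iff all its statements have the form $\mathbf x_i:=a\,\mathbf x_j+b$ or $\mathbf x_i:=\,?$. The multiplier $a$ may now be zero or negative. The next lemma is an instance of the coincidence theorem of [19].

**Lemma 8.** *For simple programs and the interval domain, $[\![X]\!]^\sharp d=\alpha([\![X]\!]d)$.*

*Proof.* After a simple statement, each variable depends on at most one old variable. Hence $\alpha([\![\sigma]\!]Y)=\alpha([\![\sigma]\!]\alpha(Y))$. This identity extends to words by induction and to procedures by taking unions. So the functions $d\mapsto\alpha([\![X]\!]d)$ satisfy (8). Conversely, by induction on derivations, $[\![X]\!]^\sharp d$ contains $[\![w]\!]d$ for every $w\in L(X)$. □

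**Theorem 4.** *Consider simple programs with integer multipliers, and initial boxes $d$ with rational or infinite bounds. The best interval invariant $\alpha([\![X]\!]d)=[\![X]\!]^\sharp d$ has rational or infinite bounds and can be computed exactly.*

*Proof.* Let $d\ne\emptyset$. Add two variables that are never assigned, one with initial value $0$ and one with initial range $\mathbb R$. Constant assignments and non-deterministic assignments can read from these without changing the range of any single variable. So we may assume that all statements have the form $\mathbf x_i:=a\,\mathbf x_j+b$ with $a\ne0$.

A *signed variable* is one of the terms $\pm\mathbf x_i$. After a statement, each signed variable $\nu$ is obtained from one old signed variable, its *source*, by a letter with an integer multiplier. For the assigned variable, $\pm\mathbf x_i$ has the source $\pm\mathrm{sgn}(a)\,\mathbf x_j$ and the letter $\langle|a|x\pm b\rangle$. Every other signed variable is its own source, with the letter $\langle x\rangle$.

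We form a system of affine rules with nonterminals $X_{\kappa,\nu}$. For each rule $X\to\sigma_1\cdots\sigma_k$ and all signed variables $\kappa_0,\dots,\kappa_k$, we add a rule for $X_{\kappa_0,\kappa_k}$. If $\sigma_i$ is a procedure $Y$, its $i$-th symbol is $Y_{\kappa_{i-1},\kappa_i}$. If $\sigma_i$ is a statement, we require that $\kappa_{i-1}$ is the source of $\kappa_i$ and use the corresponding letter.

Let $u_\kappa$ be the supremum of $\kappa$ on $d$. The supremum of $\nu$ on $[\![X]\!]d$ is the maximum of $\mathrm{sup}_{X_{\kappa,\nu}}(u_\kappa)$ over all $\kappa$ with $L(X_{\kappa,\nu})\ne\emptyset$. Here the value at $u_\kappa=\infty$ is $\infty$. Theorem 1 computes all other values. □

The executions that lead to a given inner program point, in any calling context, also form a context-free language. So theorem 4 yields the best intervals at such points as well.

Conversely, every system of affine rules is a simple program with one variable. Lemma 8 and theorems 2 and 3 give our main result:

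**Theorem 5.** *Consider programs with one variable, a rational initial value and no guards, whose statements add a rational constant to the variable or multiply it by $2,\frac12,5$ or $\frac15$.*

1. *It is undecidable whether the best interval invariant after $\mathit{Main}$ has a finite lower bound. This holds even if the bound is known to be $0$ or $-\infty$, and even if only the initial value and one constant vary.*
2. *For one such program, the lower bound is a finite, non-computable real number.*

*Both statements also hold for the abstract semantics over the interval domain.* □

On these programs, no terminating sound analysis can prove all valid assertions $\mathbf x\ge0$, whatever its abstract domain.

Theorem 5 also shows that theorem 4 needs the restriction to simple statements. Write $\mathbf x$ as a quotient $\mathbf x_1/\mathbf x_2$ of integers with $\mathbf x_2>0$. Replace $\mathbf x:=(a\mathbf x+b)/c$, where $a,b,c\in\mathbb Z$ and $c>0$, by $(\mathbf x_1,\mathbf x_2):=(a\mathbf x_1+b\mathbf x_2,\,c\mathbf x_2)$. Then $\mathbf x_1$ has the sign of $\mathbf x$. So best interval invariants are uncomputable for programs with two integer variables, integer linear assignments and no guards.

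## 6 Programs with Guards

A guard can react to a bound that is reached only in the limit. We use this to express a universal quantifier over $\mathbb N$. *Abstract reachability* is the problem of deciding, given a program and a matrix $T$, whether $[\![\mathit{Main}]\!]^\sharp\,\mathbb R^n\ne\emptyset$.

**Lemma 9.** *Abstract reachability is in $\Pi^1_1$.*

*Proof.* We claim that $[\![\mathit{Main}]\!]^\sharp\,\mathbb R^n=\emptyset$ iff there exist

- a countable set $\mathcal C\subseteq\mathbb D$ that contains $\mathbb R^n$ and is closed under $[\![\sigma]\!]^\sharp$ for all statements of the program, and
- functions $g_X:\mathcal C\to\mathcal C$ that satisfy (8) on $\mathcal C$, with $g_{\mathit{Main}}(\mathbb R^n)=\emptyset$.

For one direction, close $\{\mathbb R^n\}$ under the abstract semantics of all statements and procedures.

For the other, let $\hat g_X(d)=\bigcap\{g_X(d')\mid d\subseteq d'\in\mathcal C\}$. These functions are monotone. Let $d\subseteq d'\in\mathcal C$. By induction along a rule for $X$, its value at $d$ under $\hat g$ is contained in its value at $d'$ under $g$, and hence in $g_X(d')$. So $\hat g$ satisfies (8) and bounds the abstract semantics from above.

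The set $\mathcal C$ and the functions $g_X$ can be coded by one set of natural numbers. Inclusion and the graphs of the maps $[\![\sigma]\!]^\sharp$ are definable in linear real arithmetic, with case distinctions for infinite bounds. By quantifier elimination, the conditions above are arithmetical in the code. The complement of abstract reachability is therefore in $\Sigma^1_1$. □

**Lemma 10.** *Abstract reachability is $\Pi^1_1$-hard for the interval domain and one variable.*

*Proof.* Following Harel and Kozen [6], we extend counter machines, now with any finite number of counters, by transitions $(q,\mathrm{all}_i,q')$. We represent counter values by the exponents of distinct primes $\pi_i$ in a positive integer $n$. Let $\mathit{Acc}$ be the least set of configurations that contains $(q,n)$ whenever

- $q=q_f$, or
- an ordinary transition leads from $(q,n)$ into $\mathit{Acc}$, or
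- there is a transition $(q,\mathrm{all}_i,q')$ with $(q',n\pi_i^k)\in\mathit{Acc}$ for all $k\ge0$.

Given a primitive recursive tree in $\mathbb N^*$, such a machine can start at the root, accept if the current node lies outside the tree, and otherwise choose a child universally. Then $(q_0,1)\in\mathit{Acc}$ iff the tree is well-founded. The latter problem is $\Pi^1_1$-complete [13].

We translate the machine into a program. It has the rule $\mathit{Main}\to(\mathbf x:=1)\,Q_{q_0}$, an empty rule for $Q_{q_f}$, and the rules

$$\mathit{Nat}\to(\mathbf x\ge0)\,(\mathbf x\le0)\ \mid\ (\mathbf x\ge1)\,(\mathbf x:=\mathbf x-1)\,\mathit{Nat}\,(\mathbf x:=\mathbf x+1).$$

For a transition $\tau=(q,\mathit{op},q')$ on the counter with prime $\pi$, we add the following rules. We write assignments as letters.

| operation | rules |
|---|---|
| inc | $Q_q\to\langle\pi x\rangle\,Q_{q'}\,\langle x/\pi\rangle$ |
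| dec | $Q_q\to\langle x/\pi\rangle\,\mathit{Nat}\;Q_{q'}\,\langle\pi x\rangle$ |
| zero | $Q_q\to\langle(x-r)/\pi\rangle\,\mathit{Nat}\,\langle\pi x+r\rangle\,Q_{q'}$ for $r=1,\dots,\pi-1$ |
| all | $Q_q\to A_\tau\,\mathit{Nat}$, $\quad A_\tau\to Q_{q'}\,\langle x+\frac12\rangle$, $\quad A_\tau\to Q_{q'}\,\langle\pi x\rangle\,A_\tau\,\langle x/\pi\rangle$ |

We claim that $[\![Q_q]\!]^\sharp\{n\}$ is $\{n\}$ if $(q,n)\in\mathit{Acc}$, and $\emptyset$ otherwise. The lemma follows from this claim.

For the upper bound, we exhibit a solution $g$ of (8). Let $g_{\mathit{Nat}}(d)=\alpha(d\cap\mathbb N)$. For positive integers $n$, let $g_{Q_q}\{n\}$ be the claimed value, and let

$$g_{A_\tau}\{n\}=\alpha\big(\{\,n+\tfrac12\pi^{-k}\mid k\ge0,\ (q',n\pi^j)\in\mathit{Acc}\text{ for }j=0,\dots,k\,\}\big).$$

Let $g_{Q_q}$ and $g_{A_\tau}$ map $\emptyset$ to $\emptyset$ and all remaining intervals to $\mathbb R$. These functions are monotone.

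The interval $g_{A_\tau}\{n\}$ lies in $[n,n+\frac12]$. It contains $n$ iff $(q',n\pi^j)\in\mathit{Acc}$ for all $j$. This verifies (8) for $Q_q\to A_\tau\,\mathit{Nat}$. The rules for $\mathit{Nat}$ and $A_\tau$ hold by the definition of $g$. The rules for ordinary transitions map $\{n\}$ to $\{n\}$ if the transition is enabled and leads into $\mathit{Acc}$, and to $\emptyset$ otherwise. Finally, define $g_{\mathit{Main}}$ by its rule.

For the lower bound, it suffices to show that the set of all $(q,n)$ with $n\in[\![Q_q]\!]^\sharp\{n\}$ has the three closure properties of $\mathit{Acc}$. The first two are immediate, since $[\![\mathit{Nat}]\!]^\sharp d\supseteq d\cap\mathbb N$. For the third, suppose that all $(q',n\pi^k)$ belong to the set. Then $[\![A_\tau]\!]^\sharp\{n\}$ contains $n+\frac12\pi^{-k}$ for every $k$. Being a closed interval, it contains $n$. Hence $n\in[\![Q_q]\!]^\sharp\{n\}$. □

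The two lemmas together give:

**Theorem 6.** *Abstract reachability for recursive affine programs over rational template constraint matrix domains is $\Pi^1_1$-complete. It remains so for closed intervals and one variable.* □

In particular, the programs whose end this analysis shows to be unreachable do not form an arithmetical set. No effective proof system captures exactly these programs, even with an oracle for first-order arithmetic.

## 7 Conclusion

Without procedures, least solutions can be computed over both the integers and the rationals. With recursive procedures, the two cases separate. For simple programs, integer multipliers admit an exact interval analysis, though not one that runs in primitive recursive time. Rational multipliers make boundedness undecidable and finite bounds non-computable, with one variable and no guards. With guards, abstract reachability is $\Pi^1_1$-complete.

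Our construction uses both expansion and contraction, and two multiplicatively independent multipliers. We do not know whether bounds can be compared exactly with a given rational when all multipliers are powers of $2$, or when all lie in $(0,1]$. The complexity of deciding boundedness for integer multipliers also remains open.
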